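\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\rev}{rev}
\newcommand{\Ws}{W^{\mathrm s}}
\newcommand{\Wu}{W^{\mathrm u}}
\newcommand{\Ch}{\mathcal C}
\newcommand{\Rec}{\mathcal R}

\title{Complete Partitioning Functions on Closed Manifolds:\\ Where They Are Constant and How Many Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system can be abstracted by a timed automaton whose cells are cut out by level sets of nonincreasing functions, with one clock per function. We call such a function complete if all solutions need the same finite time to pass from a regular level to any lower one. A theorem of Wisniewski and Sloth, stated for non-degenerate equilibria and no limit cycles, says that a complete function with a regular level meeting the stable manifold of an equilibrium is constant on the unstable manifold. We replace this necessary condition by necessary and sufficient ones, for smooth functions and arbitrary smooth vector fields on closed connected manifolds.

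A complete function that decreases at a point $x$ is minimal at every point reachable from $x$ by arbitrarily fine pseudo-orbits, and no other point is forced onto that level. Our main theorem states that there are $k$ complete functions, at least $m$ of which decrease at each point of a given compact set, if and only if no sufficiently fine pseudo-orbit visits the set more than $k/m$ times. A second criterion settles the case where infinite transit times are admitted. If the equilibria are finite in number and $m$ of the functions decrease at every other point, then $k/m$ is at least the Lusternik--Schnirelmann category of the manifold. Finally, a complete function that is nonconstant on the stable manifolds of two non-resonant hyperbolic equilibria is flat to infinite order on their unstable manifolds, and hence is not analytic.
\end{abstract}

\section{Introduction}
One way to verify a dynamical system is to replace it by a timed automaton and to verify the automaton. In a Lyapunov abstraction, the locations are cells bounded by level sets of a few partitioning functions, and each function contributes one clock. Two properties of such a function are desirable. It should be transversal to the vector field, so that solutions cross its levels. It should also be complete, meaning that all solutions spend the same time between two given regular levels, so that the clock loses no information. To what extent can the two properties be had together?

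The system $\dot x_1=-\sin x_1$, $\dot x_2=-\sin x_2$ on the torus shows the difficulty. It has a sink, a source and two saddles. The function $-\cos x_1$ is complete, but it is constant on the unstable manifold of one saddle and on the stable manifold of the other. The function $-\cos x_2$ is transversal to those solutions, so two clocks observe every nonconstant solution. We shall see that, on the torus, one complete function never suffices for a vector field with finitely many singular points.

Abstractions built from the signs of Lie derivatives were developed by Tiwari \cite{Tiwari}, and approximations by timed automata by Maler and Batt \cite{MalerBatt}. Sloth and Wisniewski \cite{SW10,SW13} use Lyapunov functions for this purpose and treat complete abstractions of hyperbolic linear systems. For general flows, Conley \cite{Conley} related Lyapunov functions to chain recurrence, and smooth versions of his functions are constructed in \cite{BernardSuhr,FathiPageault}. Giesl, Hafstein and Suhr \cite{GHS} prescribe the Lie derivative on any compact set disjoint from the chain recurrent set. Their functions are complete in Conley's sense, which is a different notion and does not control transit times between entire levels.

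The closest earlier result is Theorem~1 of Wisniewski and Sloth \cite{WS}, given there with a sketch of proof. It concerns systems on a connected compact manifold with non-degenerate singular points and no limit cycles. If a regular level of a complete function $\varphi$ meets the stable manifold of a singular point $p$, it asserts that
\begin{equation}\label{eq:WS}
\Wu(p)\subseteq\varphi^{-1}(\varphi(p)).
\end{equation}
This leaves open what else is forced, which complete functions exist, and how many are needed.

Here we answer these questions for every smooth vector field on a closed connected manifold. Theorem~\ref{thm:level} replaces $\Wu(p)$ in \eqref{eq:WS} by the largest set that is forced once a point of transversality is fixed. Theorem~\ref{thm:main}, the main result, decides exactly when there are $k$ complete functions such that $m$ of them are transversal at each point of a given compact set. It does so also when infinite transit times are admitted. For Morse--Smale systems, it shows that the least number of functions that observe all nonrecurrent solutions is the length of the longest chain of connecting orbits. For systems with finitely many singular points, Theorem~\ref{thm:cat} bounds the number that observe all nonconstant solutions from below by a topological invariant. Under a non-resonance condition, Theorem~\ref{thm:flat} strengthens constancy to the vanishing of all derivatives. Throughout, completeness means the transit-time condition that is the hypothesis of \eqref{eq:WS}; our statements concern the partitioning functions rather than the runs of the automaton.

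The proofs draw on Conley's trapping sets and on finite graph models of chain recurrence, as in \cite{KMV}. The two parts of Theorem~\ref{thm:main} are dynamical counterparts of Mirsky's theorem on chains in posets \cite{Mirsky} and Minty's theorem on orientations of graphs \cite{Minty}. From these we borrow longest-path potentials and their reduction modulo $k$.

Section~\ref{sec:prelim} fixes the dynamical notions. Section~\ref{sec:part} introduces complete functions and derives the basic obstruction, and Section~\ref{sec:gen} constructs such functions. Section~\ref{sec:main} proves the exact conditions, Section~\ref{sec:obst} adds the topological and analytic obstructions, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\mathbb N=\{1,2,\dots\}$, and $\cl(A)$ for the closure of $A$. Smooth means $C^\infty$. A regular value of a function is always understood to lie in its range. A function is flat at a point if all its derivatives of positive order vanish there.

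\section{Preliminaries}\label{sec:prelim}
This section collects what we need about flows and their pseudo-orbits.

\subsection{Dynamical Systems}
Throughout, $\Gamma=(X,f)$ consists of a connected compact smooth manifold $X$ without boundary, of dimension $n\ge1$, and a smooth vector field $f$ with flow $\phi_t$. Distances refer to a fixed Riemannian metric. A \emph{singular element} $p$ is a singular point or a closed orbit. The sets $\Ws(p)$ and $\Wu(p)$ consist of the points whose $\omega$-limit set, respectively $\alpha$-limit set, is $p$. Hyperbolicity is assumed only where stated.

\begin{definition}[Trapping Set]
An open set $U$ is trapping if $\cl\big(\bigcup_{t\ge T}\phi_t(U)\big)\subseteq U$ for some $T>0$. An orbit \emph{enters} $U$ if it meets both $U$ and $X\setminus U$.
\end{definition}

An orbit that enters $U$ is outside $U$ at all sufficiently negative times and inside $U$ at all sufficiently large times. A finite union of trapping sets is trapping.

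\subsection{Chains and Circuits}
We use pseudo-orbits that may also run against the flow.

\begin{definition}[Chain and Circuit]
Let $\epsilon>0$. An $\epsilon$-\emph{leg} with base point $x$ is a segment $\phi_s(x)$, $-t'\le s\le t''$, with $t',t''\ge1/\epsilon$, together with a direction. A forward leg starts at $\phi_{-t'}(x)$ and ends at $\phi_{t''}(x)$; for a backward leg, start and end are interchanged.

An $\epsilon$-\emph{walk} is a nonempty finite sequence of $\epsilon$-legs, each of which starts at distance less than $\epsilon$ from the end of the preceding one. It is an $\epsilon$-\emph{chain} if all its legs are forward. It is an $\epsilon$-\emph{circuit} if its first leg starts at distance less than $\epsilon$ from the end of its last leg.

For a walk $w$ and $K\subseteq X$, let $\vis_K(w)$ be the number of forward legs with base point in $K$, and let $\rev(w)$ be the number of backward legs.
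\end{definition}

\begin{definition}[Chain-Reachable Set]
Let $\Ch_\epsilon(x)$ be the set of points at distance less than $\epsilon$ from the end of some $\epsilon$-chain starting at $x$. The chain-reachable set of $x$ is $\Ch(x)=\bigcap_{\epsilon>0}\Ch_\epsilon(x)$.
\end{definition}

The sets $\Ch_\epsilon(x)$ shrink with $\epsilon$, and $\Ch(x)$ is closed and invariant \cite[Ch.~II]{Conley}. Chains with two legs show that, for any singular element $p$,
\begin{equation}\label{eq:WuC}
\cl(\Wu(p))\subseteq\Ch(x)\qquad\text{for all }x\in\Ws(p).
\end{equation}
The chain recurrent set is $\Rec=\{x\mid x\in\Ch(x)\}$. Mutual reachability divides it into compact invariant classes, the chain components, and every limit set lies in one of them. The \emph{connection graph} $G$ has the chain components as vertices. It has an arc $M\to M'$ if some orbit outside $\Rec$ has its $\alpha$-limit set in $M$ and its $\omega$-limit set in $M'$. The following is a standard fact about Morse decompositions.

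\begin{proposition}[\cite{Conley,Franzosa}]\label{prop:conley}
Suppose that there are finitely many chain components. Then $G$ has no directed cycle. If $D$ is a set of vertices that no arc leaves, then some trapping set contains the components in $D$ and is disjoint from all other components.
\end{proposition}

\section{Partitioning the State Space}\label{sec:part}
A \emph{partitioning function} is a smooth function $\varphi:X\to\mathbb R$ whose Lie derivative $\psi=d\varphi(f)$ is nonpositive. As in the examples of \cite{WS}, its critical points may be degenerate. If $\varphi$ is nonconstant, its regular values are open and dense in the interval $\varphi(X)$ by Sard's theorem. Two regular values $b<a$ bound a slice $\varphi^{-1}([b,a])$. Cells are components of intersections of slices of several functions, and the clock of $\varphi$ measures the time spent in its current slice.

\begin{definition}[Complete Partitioning Function]\label{def:complete}
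A partitioning function $\varphi$ is \emph{complete} if for any regular values $a>b$ there is a time $t>0$ such that
\begin{equation}\label{eq:transit}
\phi_t(\varphi^{-1}(a))\subseteq\varphi^{-1}(b).
\end{equation}
It is \emph{weakly complete} if for any regular values $a>b$, either \eqref{eq:transit} holds for some $t>0$, or no solution starting at level $a$ reaches level $b$.
\end{definition}

Completeness is the condition of \cite[Proposition~1]{WS}, imposed as in that paper for every choice of regular levels. Weak completeness is the same condition with the transit time allowed to be infinite. Constant functions are complete.

\begin{definition}[Transversal Family]
A partitioning function is transversal at $x$ if $\psi(x)<0$. A family $\varphi^1,\dots,\varphi^k$, with repetitions allowed, is $m$-\emph{transversal} on $K\subseteq X$ if at least $m$ of its members are transversal at each point of $K$.
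\end{definition}

\begin{example}\label{ex:torus}
On the $n$-torus, let $\dot x_i=-\sin x_i$ and $\varphi^i=-\cos x_i$ for $i=1,\dots,n$. Then $\psi^i=-(1-(\varphi^i)^2)$, so $\varphi^i$ is complete, with transit times $\int_b^a(1-s^2)^{-1}ds$. The family is $1$-transversal on the set of nonsingular points.
\end{example}

To a partitioning function we associate its limit value
\[
\ell(x)=\lim_{t\to\infty}\varphi(\phi_t(x)),
\]
which is constant along orbits.

\begin{lemma}\label{lem:limit}
If $\varphi$ is weakly complete, then $\ell$ is constant on each regular level and locally constant on $\{\psi<0\}$. If $\varphi$ is complete, then $\ell=\min\varphi$ on these sets.
\end{lemma}
\begin{proof}
Suppose that $x$ and $y$ lie on one regular level and $\ell(x)<\ell(y)$. Choose a regular value $b\in(\ell(x),\ell(y))$. The solution from $x$ reaches level $b$ and the solution from $y$ does not, contrary to weak completeness.

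If $\psi(x)<0$, choose a regular value $a\in(\ell(x),\varphi(x))$. The solutions from all points near $x$ cross level $a$, so they have the same limit value.

If $\varphi$ is complete, a solution that meets a regular level reaches all lower regular levels. These accumulate at $\min\varphi$.
\end{proof}

The next lemma says that a walk which has descended through a region of transversality needs a backward leg before it can do so again.

\begin{lemma}\label{lem:count}
Let $\varphi$ be weakly complete and let $K\subseteq\{\psi<0\}$ be compact. For all sufficiently small $\epsilon$, every $\epsilon$-circuit $w$ satisfies $\vis_K(w)\le\rev(w)$. If $\varphi$ is complete, then in addition every $\epsilon$-chain $w$ satisfies $\vis_K(w)\le1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}, $K$ is a disjoint union of finitely many nonempty compact sets $K_c=K\cap\{\ell=c\}$. Fix $c$, and choose an interval $[b,a]$ of regular values with
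\[
c<b<a<\min_{K_c}\varphi .
\]
A solution from $K_c$ crosses all these levels, so $\ell=c$ on the slice $S=\varphi^{-1}([b,a])$. By compactness and monotonicity, there is $T>0$ such that $\varphi\circ\phi_T<b$ on $K_c\cup\{\varphi\le a\}$. Let $\epsilon<1/T$ be so small that $\varphi$ differs by less than $a-b$ at points less than $\epsilon$ apart.

Call an $\epsilon$-leg \emph{low} if it ends in $\{\varphi<b\}$. In an $\epsilon$-walk, the successor of a low leg starts in $\{\varphi<a\}$. We obtain three rules.
\begin{enumerate}
\item[(a)] A forward leg based in $K_c$ is low.
\item[(b)] A forward leg that follows a low leg is low and is not based in $K_c$.
\item[(c)] A backward leg that follows a low leg, and on which $\ell\ne c$, is low. Indeed, it avoids $S$, so it starts and stays in $\{\varphi<b\}$.
\end{enumerate}
Read a circuit cyclically. By these rules, between a forward leg based in $K_c$ and the next such leg, which may be the same one, there is a backward leg on which $\ell=c$. So $\vis_{K_c}(w)$ is at most the number of backward legs with $\ell=c$. Taking $\epsilon$ small enough for all $c$ and summing over $c$ proves the first claim.

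If $\varphi$ is complete, only $c=\min\varphi$ occurs, and (a) and (b) give the second claim.
\end{proof}

\begin{remark}\label{rem:sound}
Neither proof uses that the transit times are equal. Both remain valid if \eqref{eq:transit} is weakened to the requirement that every solution from level $a$ reaches level $b$ at some time.
\end{remark}

\section{Generation of Partitioning Functions from Trapping Sets}\label{sec:gen}
Smooth Lyapunov functions attached to trapping sets are well known; see for instance \cite{BernardSuhr,FathiPageault}. We need one that depends only on a time coordinate, and therefore include a construction.

\begin{lemma}\label{lem:one}
For every trapping set $U$ there is a complete partitioning function $\chi:X\to[0,1]$ with the following properties. It equals $0$ on orbits contained in $U$, it equals $1$ on orbits disjoint from $U$, and on orbits that enter $U$ it is transversal and takes values in $(0,1)$. Moreover, \eqref{eq:transit} holds for $\chi$, with a suitable $t>0$, whenever $0<b<a<1$.
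\end{lemma}
\begin{proof}
Let $T$ be a trapping time for $U$. Choose a smooth $u:X\to[0,1]$ that equals $0$ on $\cl(\bigcup_{t\ge T}\phi_t(U))$ and $1$ outside $U$. Then $u(y)<1$ implies $u(\phi_t(y))=0$ for all $t\ge T$. Define, with values in $[-\infty,\infty]$,
\[
\sigma(x)=\inf\{s\mid u(\phi_s(x))<1\},\qquad
\tau_L(x)=L-\int_{-L}^{L}u(\phi_s(x))\,ds,\qquad
\tau=\lim_{L\to\infty}\tau_L .
\]
On an orbit contained in $U$ we have $u=0$ and $\tau=-\sigma=\infty$. On an orbit disjoint from $U$ we have $u=1$ and $\tau=-\sigma=-\infty$.

Let $E$ be the union of the orbits that enter $U$. For $x\in E$, the number $\sigma(x)$ is finite, and $u(\phi_s(x))$ equals $1$ for $s\le\sigma(x)$ and $0$ for $s\ge\sigma(x)+T$. Hence $\tau(x)=\tau_L(x)$ whenever $L\ge|\sigma(x)|+T$, and
\begin{equation}\label{eq:tau}
|\tau(x)+\sigma(x)|\le T,\qquad \tau(\phi_t(x))=\tau(x)+t .
\end{equation}

For any $y\in X$, the open condition $u(\phi_s(y))<1$ implies $\sigma(y)\le s$, and the open condition $u(\phi_s(y))>0$ implies $\sigma(y)\ge s-T$. This has two consequences. First, $\tau$ is continuous, as a map to $[-\infty,\infty]$, at each point outside $E$. Second, $|\sigma(y)-\sigma(x)|\le T$ for all $y$ near a given $x\in E$. Thus $E$ is open, and $\tau=\tau_L$ near $x$ for $L=|\tau(x)|+3T$. In particular, $\tau$ is smooth on $E$.

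By the variational equations and Gronwall's inequality, the $C^j$ norm of $u\circ\phi_s$ grows at most exponentially in $|s|$. So, in a fixed finite atlas, the derivatives of $\tau$ of order at most $j$ at $x\in E$ are bounded by $C_je^{C_j|\tau(x)|}$ for a constant $C_j$. Put
\[
\chi=\beta\circ\tau,\qquad \beta(s)=\frac1{\sqrt\pi}\int_s^\infty e^{-z^2}dz,\qquad \beta(-\infty)=1,\quad\beta(\infty)=0 .
\]
Every derivative of $\beta$ of positive order is a polynomial times $e^{-s^2}$. Therefore every derivative of $\chi$ of positive order tends to zero as a point of $E$ approaches $X\setminus E$.

Let $g$ be $\chi$, or one of these partial derivatives extended by zero. Then $g$ is continuous, and its restriction to $X\setminus E$ is locally constant. For $x_0\notin E$ and $x\in E$ near $x_0$, let $x'$ be the last point outside $E$ on the coordinate segment from $x_0$ to $x$. The mean value theorem gives $g(x)-g(x_0)=g(x)-g(x')=o(|x-x_0|)$. Hence $\chi$ is smooth on $X$ and flat outside $E$.

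By \eqref{eq:tau}, $d\chi(f)=\beta'(\tau)<0$ on $E$, and \eqref{eq:transit} holds for $0<b<a<1$ with $t=\beta^{-1}(b)-\beta^{-1}(a)$. All regular values lie in $(0,1)$, so $\chi$ is complete.
\end{proof}

Several of these functions can share a clock, provided that no solution needs two of them.

\begin{lemma}\label{lem:many}
Let $U_1\subseteq\dots\subseteq U_N$ be trapping sets such that no orbit enters more than $k$ of them. Then there are weakly complete functions $\varphi^1,\dots,\varphi^k$ such that the number of them transversal at any point $x$ equals the number of indices $j$ for which the orbit of $x$ enters $U_j$. If $N\le k$, the functions can be chosen complete.
\end{lemma}
\begin{proof}
Let $\chi_j$ be given by Lemma~\ref{lem:one} for $U_j$, let $E_j$ be the union of the orbits entering $U_j$, and set
\[
\varphi^i=\sum_{j\equiv i \ (\mathrm{mod}\ k)}\chi_j .
\]
If $N\le k$, each sum has at most one term and is complete.

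In general, the indices of the sets entered by an orbit are consecutive, because the sets are nested. There are at most $k$ of them, so they are distinct modulo $k$. This proves the statement on transversality.

Let $j_0<j_1<\cdots$ be the indices congruent to $i$. An orbit in $E_{j_l}$ enters no other $U_{j_{l'}}$. It is therefore disjoint from $U_{j_{l'}}$ for $l'<l$ and contained in $U_{j_{l'}}$ for $l'>l$. Thus $\varphi^i=l+\chi_{j_l}$ on $E_{j_l}$. Outside these sets, $\varphi^i$ is an integer and its differential vanishes. So the regular values are not integers, and the preimage of $(l,l+1)$ is the invariant set $E_{j_l}$. Two regular values in the same unit interval satisfy \eqref{eq:transit} by Lemma~\ref{lem:one}, and no solution connects levels in different unit intervals.
\end{proof}

\section{Exact Conditions for Complete Partitioning}\label{sec:main}
We first give the optimal form of the inclusion \eqref{eq:WS}.

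\begin{theorem}\label{thm:level}
Let $f$ be a smooth vector field on a closed connected manifold $X$, and let $x\in X$.
\begin{enumerate}
\item If $\varphi$ is complete and transversal at $x$, then $\varphi=\min\varphi$, and hence $d\varphi=0$, on $\Ch(x)$.
\item Such a function exists if and only if $x\notin\Rec$. In that case, for any $y\notin\Ch(x)$, it can be chosen with $\varphi(y)>\min\varphi$.
\item Let $p$ be a singular element and let $\varphi$ be nonconstant on $\Ws(p)$. If $\varphi$ is complete, or if $\varphi$ is weakly complete and $p$ is hyperbolic, then $\cl(\Wu(p))\subseteq\varphi^{-1}(\varphi(p))$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Follow the proof of Lemma~\ref{lem:count} with $K=\{x\}$ and $c=\min\varphi$. The first leg of an $\epsilon$-chain starting at $x$ is low, so all its legs are low by rule (b). Hence $\varphi<a$ on $\Ch_\epsilon(x)$. The value $a$ can be chosen arbitrarily close to $c$.

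2) If $\varphi$ is as in 1), then $\varphi(x)>\min\varphi$, so $x\notin\Ch(x)$. Conversely, suppose that $x,y\notin\Ch(x)$, where $y=x$ is allowed. Choose $\epsilon$ such that the open set $U=\Ch_\epsilon(x)$ contains neither point. If $z\in U$ and $t\ge2/\epsilon$, appending a leg to a chain shows that $U$ contains the $\epsilon$-ball about $\phi_t(z)$. So $U$ is trapping. The orbit of $x$ enters $U$, and the orbit of $y$ is not contained in $U$. The function of Lemma~\ref{lem:one} is therefore transversal at $x$, has minimum $0$, and is positive at $y$.

3) By monotonicity, $\varphi$ is constant on $p$. As it is nonconstant on $\Ws(p)$, it is transversal at some $z\in\Ws(p)$, and $\ell(z)=\varphi(p)$. If $\varphi$ is complete, apply 1) and \eqref{eq:WuC}.

In the other case, let $y\in\Wu(p)$, so that $\varphi(y)\le\varphi(p)$. The inclination lemma \cite{PalisdeMelo} provides points $z_j\to z$ and times $t_j\ge0$ with $\phi_{t_j}(z_j)\to y$. By Lemma~\ref{lem:limit}, $\varphi(\phi_{t_j}(z_j))\ge\ell(z_j)=\varphi(p)$ for large $j$. Hence $\varphi(y)=\varphi(p)$.
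\end{proof}

Part 3) contains \eqref{eq:WS}. Indeed, $\psi$ is maximal at a singular point $p$, so $0=d\psi(p)=d\varphi(p)Df(p)$. If $p$ is non-degenerate, $\varphi(p)$ is thus a critical value, and a regular level can meet $\Ws(p)$ only if $\varphi$ is nonconstant there.

We now come to the main result. It shows that Lemma~\ref{lem:count} is the only obstruction to transversality on a compact set.

\begin{theorem}\label{thm:main}
Let $f$ be a smooth vector field on a closed connected manifold $X$, let $K\subseteq X$ be compact, and let $k,m\in\mathbb N$.
\begin{enumerate}
\item There is a family of $k$ complete partitioning functions that is $m$-transversal on $K$ if and only if, for some $\epsilon>0$,
\begin{equation}\label{eq:chain}
m\,\vis_K(w)\le k\qquad\text{for every $\epsilon$-chain } w .
\end{equation}
\item There is a family of $k$ weakly complete partitioning functions that is $m$-transversal on $K$ if and only if, for some $\epsilon>0$,
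\begin{equation}\label{eq:circuit}
m\,\vis_K(w)\le k\,\rev(w)\qquad\text{for every $\epsilon$-circuit } w .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $\varphi^1,\dots,\varphi^k$ be $m$-transversal on $K$. The $m$th smallest of the numbers $\psi^i(x)$ is continuous in $x$ and negative on $K$. So there is $\delta>0$ such that each point of $K$ lies in at least $m$ of the compact sets $K^i=K\cap\{\psi^i\le-\delta\}$. Then $m\vis_K(w)\le\sum_i\vis_{K^i}(w)$, and Lemma~\ref{lem:count} gives \eqref{eq:chain} or \eqref{eq:circuit}, respectively.

\emph{Sufficiency, first step: a potential.} Cover $X$ by finitely many nonempty open sets $O_v$ of diameter less than $\epsilon$. We form a weighted directed multigraph on the indices $v$. Draw an arc $v\to v'$ if some forward $\epsilon$-leg starts in $O_v$ and ends in $O_{v'}$. Give it weight $m$ if such a leg can be chosen with base point in $K$, and weight $0$ otherwise. In case 2), add for each of these arcs a reverse arc $v'\to v$ of weight $-k$.

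Choose a leg for each arc, based in $K$ for arcs of weight $m$ and backward for reverse arcs. Then a nonempty walk in the graph yields an $\epsilon$-walk $w$, and its weight is at most $m\vis_K(w)-k\rev(w)$. In case 1), all walks therefore have weight at most $k$. In case 2), a closed walk yields an $\epsilon$-circuit and so has nonpositive weight; deleting closed subwalks does not lower the weight of a walk. In both cases we may define the integer $H(v)\ge0$ as the largest weight of a walk starting at $v$, the empty walk included. In case 1), $H\le k$.

Along any arc, $H$ drops by at least the weight of the arc. Consequently, for every forward $\epsilon$-leg from $O_v$ to $O_{v'}$,
\begin{equation}\label{eq:H}
0\le H(v)-H(v')\le k,\qquad\text{and}\qquad H(v)-H(v')\ge m\ \text{ if the leg is based in } K .
\end{equation}
The upper bound comes from $0\le H\le k$ in case 1), and from the reverse arc in case 2).

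\emph{Second step: trapping sets.} Let $T=2/\epsilon$ and $N=\max H$, and put
\[
U_j=\bigcup_{H(v)<j}O_v,\qquad j=1,\dots,N .
\]
Every orbit segment of duration at least $T$ is an $\epsilon$-leg. So \eqref{eq:H} gives
\begin{equation}\label{eq:miss}
\phi_t(U_j)\cap O_v=\emptyset\qquad\text{whenever } t\ge T\text{ and }H(v)\ge j .
\end{equation}
The complement of $\bigcup_{H(v)\ge j}O_v$ is a closed subset of $U_j$. Hence the $U_j$ are nested trapping sets.

Suppose that an orbit enters $U_i$ and $U_j$ with $i\le j$. It is outside $U_j$ in the far past and inside $U_i$ in the far future. So it contains a forward $\epsilon$-leg from some $O_v$ with $H(v)\ge j$ to some $O_{v'}$ with $H(v')\le i-1$. By \eqref{eq:H}, $j-i+1\le k$. Thus no orbit enters more than $k$ of the sets.

Now let $x\in K$, and choose $O_v\ni\phi_{-1/\epsilon}(x)$ and $O_{v'}\ni\phi_{1/\epsilon}(x)$. By \eqref{eq:H}, at least $m$ indices $j$ satisfy $H(v')<j\le H(v)$. For each of them, the orbit of $x$ meets $U_j$. It is not contained in $U_j$, since it would then lie in $\phi_T(U_j)$ and miss $O_v$ by \eqref{eq:miss}. Thus it enters at least $m$ of the sets.

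Lemma~\ref{lem:many} now yields the required family. In case 1) we have $N\le k$, so its members are complete.
\end{proof}

The inclusion \eqref{eq:WS} corresponds to the simplest violation of \eqref{eq:chain}: take $k=m=1$ and a chain with one leg in $\Ws(p)$ and one in $\Wu(p)$. By Remark~\ref{rem:sound}, the same conditions are necessary when transit times may vary between solutions. Requiring equal times therefore costs no additional clock.

When there are finitely many chain components, the conditions can be read off the connection graph. Let $h$ be the largest number of arcs in a directed path of $G$. Let $\rho$ be the supremum, over nonempty closed walks that may traverse arcs in either direction, of the number of forward steps divided by the number of backward steps. Since at most $h$ forward steps occur in a row, $\rho\le h$.

\begin{corollary}\label{cor:graph}
Suppose that there are finitely many chain components and that $\Rec\ne X$. A family of $k$ complete functions that is $m$-transversal on $X\setminus\Rec$ exists if and only if $k\ge mh$. For weakly complete functions, the condition is $k\ge m\rho$. If $f$ is Morse--Smale, then $\rho=h$; if in addition it has no closed orbits, then $h\le n$.
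\end{corollary}
\begin{proof}
For each arc of $G$, choose a point on an orbit that realizes it, and let $K$ be the finite set of these points. Let $\epsilon>0$. In a walk of $G$, replace each step by a long forward or backward leg based at the chosen point. Consecutive legs end and start near the same chain component, so they can be joined by forward legs. In this way, directed paths give $\epsilon$-chains and closed walks give $\epsilon$-circuits. The number of backward legs equals the number of backward steps, and $\vis_K$ is at least the number of forward steps. Necessity thus follows from Theorem~\ref{thm:main}.

Conversely, give every arc of $G$ weight $m$, and in the weakly complete case add reverse arcs of weight $-k$. As in the preceding proof, we obtain integers $H(M)\ge0$ with $m\le H(M)-H(M')\le k$ for each arc $M\to M'$ of $G$, and with $H\le k$ in the complete case. Proposition~\ref{prop:conley} gives trapping sets $U_j$, $1\le j\le\max H$, that contain the components with $H<j$ and miss the others. After replacing $U_j$ by $U_1\cup\dots\cup U_j$, they are nested. An orbit with $\alpha$-limit set in $M$ and $\omega$-limit set in $M'$ enters $U_j$ exactly when $H(M')<j\le H(M)$. Now apply Lemma~\ref{lem:many}.

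For a Morse--Smale field, the chain components are the singular elements, and the arc relation is transitive \cite{Smale}. A longest directed path is then closed by one backward step, so $\rho\ge h$. If there are no closed orbits, transversality makes $\dim\Wu$ drop along every arc, so $h\le n$.
\end{proof}

Outside the Morse--Smale class, the two thresholds can differ.

\begin{example}
Let $X$ be a circle with one source and one sink. Let semistable singular points divide the two arcs between them into $i$ and $j$ orbits, where $i\ge j\ge1$. Then $h=i$ and $\rho=i/j$. For $i=j\ge2$, a single weakly complete function is transversal at all nonsingular points, whereas $i$ complete functions are needed. This also shows that hyperbolicity cannot be omitted from the weakly complete case of Theorem~\ref{thm:level}, part~3).
\end{example}

\section{Topological and Analytic Obstructions}\label{sec:obst}
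The Lusternik--Schnirelmann category $\cat(X)$ is the least $c$ such that $X$ is covered by $c+1$ open sets, each contractible in $X$ \cite{CLOT}. It classically bounds the number of rest points of a gradient-like flow; see \cite{Rudyak,Razvan} for extensions. A covering argument of the same kind, combined with \eqref{eq:circuit}, bounds the number of clocks.

\begin{theorem}\label{thm:cat}
Suppose that $f$ has finitely many singular points, which may be degenerate. If a family of $k$ weakly complete partitioning functions is $m$-transversal on the set of nonsingular points, where $m\in\mathbb N$, then
\[
k\ge m\,\cat(X).
\]
\end{theorem}
\begin{proof}
Let $F$ be the set of singular points and $V=\sum_i\varphi^i$. Then $dV(f)<0$ outside $F$, so every solution converges to a point of $F$. Choose open coordinate balls $D_p\ni p$, $p\in F$, with disjoint closures, and let $K=X\setminus\bigcup_pD_p$. By Theorem~\ref{thm:main}, \eqref{eq:circuit} holds for some $\epsilon$. Choose open sets $N_p\ni p$ with $\phi_t(N_p)\subseteq D_p$ for $|t|\le1/\epsilon$.

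We first shrink $N_p$ so that solutions cannot return to it. Let $N'$ be an open neighborhood of $p$ with closure in $N_p$. On the compact set $\cl(N_p)\setminus N'$, the function $dV(f)$ is bounded away from zero. So there is $\eta>0$ such that $V$ drops by at least $2\eta$ along any orbit segment from $N'$ to $X\setminus N_p$. Put $N''=N'\cap\{|V-V(p)|<\eta\}$ and
\[
B_p=\Big(\bigcup_{t\ge0}\phi_t(N'')\Big)\cap\Big(\bigcup_{t\le0}\phi_t(N'')\Big).
\]
This is an open neighborhood of $p$. It lies in $N_p$, because $V$ drops by less than $2\eta$ along a segment with both ends in $N''$. The times at which a given solution lies in $B_p$ form an interval.

The open sets $O_p=\bigcup_{t\in\mathbb R}\phi_t(B_p)$ cover $X$. By the interval property, a partition of unity gives a continuous $\theta:O_p\to\mathbb R$ with $\phi_{\theta(x)}(x)\in B_p$. The homotopy $\phi_{s\theta(x)}(x)$, $0\le s\le1$, moves $O_p$ into the ball $D_p$. So $O_p$ is contractible in $X$.

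Suppose that a point lies in $r+1\ge2$ of the sets $O_p$. Its solution visits distinct sets $B_p$ at times $t_0<\dots<t_r$. Between $t_{j-1}$ and $t_j$ it meets $K$, at a time more than $1/\epsilon$ away from both. These $r$ segments, followed by the whole segment from $t_r$ back to $t_0$, form an $\epsilon$-circuit with $\vis_K=r$ and $\rev=1$. Hence $r\le k/m$.

We finish with the usual refinement of a cover of bounded multiplicity. Let $\{\lambda_p\}$ be a partition of unity subordinate to $\{O_p\}$. For nonempty $A\subseteq F$, let $O_A$ be the open set where $\lambda_p>0$ for all $p\in A$, and $\lambda_p>\lambda_q$ for all $p\in A$, $q\notin A$. These sets cover $X$, and $O_A\subseteq\bigcap_{p\in A}O_p$. Distinct $A$ of equal cardinality give disjoint sets, so $\bigcup_{|A|=j}O_A$ is contractible in $X$. It is empty for $j>k/m+1$. Thus $\cat(X)\le k/m$.
\end{proof}

By Corollary~\ref{cor:graph}, the bound is attained by every Morse--Smale field without closed orbits on a manifold with $\cat(X)=n$. Such manifolds include the tori and all closed surfaces other than the sphere. In particular, the family in Example~\ref{ex:torus} is as small as possible.

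The functions of Section~\ref{sec:gen} are flat wherever they are not transversal. We show next that, in the absence of resonances, flatness on the set of Theorem~\ref{thm:level} cannot be avoided.

\begin{definition}[Non-Resonance]
The contraction rates of a hyperbolic singular point are the numbers $-\operatorname{Re}\lambda$, where $\lambda$ is an eigenvalue with negative real part. The contraction rates of a hyperbolic closed orbit of period $T$ are the numbers $-T^{-1}\log|\nu|$, where $\nu$ is a multiplier with $|\nu|<1$. Let $\Lambda(p)$ be the set of nonempty finite sums of contraction rates of $p$, with repetitions allowed. Two hyperbolic singular elements $p$ and $q$ are non-resonant if $\Lambda(p)\cap\Lambda(q)=\emptyset$.
\end{definition}

Non-resonance is typical. If $f$ is multiplied by a positive function that equals a constant $s$ near $p$ and $1$ near $q\neq p$, the orbits are unchanged and $\Lambda(p)$ becomes $s\Lambda(p)$. The pair is then non-resonant for all but countably many $s$.

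\begin{theorem}\label{thm:flat}
Let $p$ and $q$ be non-resonant hyperbolic singular elements. Let $\varphi$ be complete and nonconstant on each of $\Ws(p)$ and $\Ws(q)$. Then $\varphi$ is flat on $\Ch(x)$ for every $x$ at which it is transversal. In particular, it is flat on $\cl(\Wu(p))$ and $\cl(\Wu(q))$.
\end{theorem}
\begin{proof}
Normalize $\min\varphi=0$, and suppose that $\varphi$ is not flat at some $y\in\Ch(x)$. By Theorem~\ref{thm:level}, $\varphi$ vanishes on the whole orbit of $y$. Since $\varphi\ge0$, its first nonzero Taylor term at $y$, of degree $r$ say, is positive in some direction. So there are a smooth curve $\gamma:[0,s_0]\to X$ with $\gamma(0)=y$ and a constant $\kappa>0$ such that $\varphi(\gamma(s))\ge\kappa s^r$.

The function $\varphi$ is transversal at some points $x_p\in\Ws(p)$ and $x_q\in\Ws(q)$. Both have limit value $0$ by Lemma~\ref{lem:limit}. Choose a regular value $a$ smaller than $\varphi(\gamma(s_0))$, $\varphi(x_p)$ and $\varphi(x_q)$. Moving $x_p$ and $x_q$ along their orbits, we may assume that they lie on level $a$.

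For $t\ge0$, the value $g(t)=\varphi(\phi_t(z))$ does not depend on $z\in\varphi^{-1}(a)$. Otherwise there would be a regular value $b$ strictly between two such values, and the transit time from $a$ to $b$ would be both smaller and larger than $t$.

Fix $t\ge0$. The function $s\mapsto\varphi(\phi_{-t}(\gamma(s)))$ vanishes at $0$ and exceeds $a$ at $s_0$. Its Lipschitz constant is at most $Ce^{Lt}$, with $C$ and $L$ independent of $t$. So it equals $a$ at some $s\ge aC^{-1}e^{-Lt}$, and
\[
g(t)=\varphi(\gamma(s))\ge\kappa\,(a/C)^re^{-rLt}.
\]
Hence $\mu=-\limsup_{t\to\infty}t^{-1}\log g(t)$ is finite. Lemma~\ref{lem:rate} in Appendix~\ref{app:rate}, applied to $x_p$ and to $x_q$, gives $\mu\in\Lambda(p)\cap\Lambda(q)$, a contradiction. The last statement follows from \eqref{eq:WuC}.
\end{proof}

\begin{corollary}\label{cor:analytic}
\leavevmode
\begin{enumerate}
\item If $X$ is real analytic and $f$ has two non-resonant attracting hyperbolic singular elements, then every real analytic complete partitioning function is constant.
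\item Let $f$ be Morse--Smale, and let $p$ be a non-attracting singular element that is non-resonant with every attracting one. Then every complete function that is nonconstant on $\Ws(p)$ is flat on $\cl(\Wu(p))$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) A nonconstant analytic function is nonconstant on both basins, since they are open, and it is flat nowhere. This contradicts Theorem~\ref{thm:flat}.

2) The stable manifolds of the non-attracting elements have measure zero. So the nonempty open set $\{\psi<0\}$ meets $\Ws(q)$ for some attracting $q$, and Theorem~\ref{thm:flat} applies.
\end{proof}

In Example~\ref{ex:torus}, all contraction rates equal $1$ and the functions are analytic. For $n\ge2$, this shows that non-resonance cannot be dropped from Theorem~\ref{thm:flat}.

\section{Conclusion}\label{sec:concl}
Constancy on unstable manifolds is the simplest instance of a counting inequality for pseudo-orbits. For smooth flows on closed connected manifolds, this inequality decides exactly which compact sets can be observed transversally by a given number of complete functions. A second inequality, for circuits, does the same for weakly complete functions. A Morse--Smale system without closed orbits needs between $\cat(X)$ and $\dim X$ complete functions to observe all its nonconstant solutions.

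Smooth complete functions are therefore available at every point that is not chain recurrent. Analytic ones are far more restricted: when there are two non-resonant hyperbolic sinks, a search for complete functions among analytic ones, polynomials included, can return only constants.

\appendix
\section{Decay Rates along Stable Manifolds}\label{app:rate}
The following lemma is a form of the classical expansion of solutions near a sink. Compare the description of the eigenvalues of smooth Koopman eigenfunctions in \cite{KvalheimRevzen}.

\begin{lemma}\label{lem:rate}
Let $p$ be a hyperbolic singular element, let $x\in\Ws(p)$, and let $\varphi$ be a smooth function that vanishes on $p$. Suppose that $g(t)=\varphi(\phi_t(x))$ is positive and nonincreasing for $t\ge0$, and that $\mu=-\limsup_{t\to\infty}t^{-1}\log g(t)$ is finite. Then $\mu\in\Lambda(p)$.
\end{lemma}
\begin{proof}
If $p$ is a singular point, let $P$ be the time-one map on its local stable manifold, and put $T=1$. If $p$ is a closed orbit of period $T$, let $P$ be the return map of a local section inside its local stable manifold. In smooth coordinates, $P(0)=0$, and the eigenvalues of $DP(0)$ have moduli $e^{-\alpha T}$, where $\alpha$ runs through the contraction rates. Let $\theta<1$ exceed all these moduli.

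The orbit of $x$ contains points $z_j=P^j(z_0)=\phi_{t_j}(x)$ with $t_j/j\to T$ and $|z_j|=O(\theta^j)$. Since $g$ is monotone,
\begin{equation}\label{eq:root}
\limsup_{j\to\infty}\varphi(z_j)^{1/j}=e^{-\mu T}.
\end{equation}
Choose $N\in\mathbb N$ with $\theta^N<e^{-\mu T}$, and let $y_j$ be the vector of all monomials in $z_j$ of degrees $1$ to $N$. By Taylor's formula,
\[
y_{j+1}=By_j+e_j,\qquad |e_j|=O(\theta^{(N+1)j}),\qquad \varphi(z_j)=\xi(y_j)+O(\theta^{(N+1)j}),
\]
where $\xi$ is a linear functional. The matrix $B$ is block triangular, and its diagonal blocks are the symmetric powers of $DP(0)$. So every eigenvalue of $B$ has modulus $e^{-\alpha T}$ with $\alpha\in\Lambda(p)$.

Choose $\eta\in(\theta^{N+1},\theta^N)$ different from all these moduli. Let $\Pi$ be the spectral projection of $B$ for the eigenvalues of modulus greater than $\eta$. The series
\[
v=\Pi y_0+\sum_{i\ge0}B^{-i-1}\Pi e_i
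\]
converges, and variation of constants on the range and on the kernel of $\Pi$ gives $y_j=B^jv+O(\eta^j)$. Since $\eta<e^{-\mu T}$, it follows from \eqref{eq:root} that $\limsup_j|\xi(B^jv)|^{1/j}=e^{-\mu T}$.

Thus the Taylor series of the rational function $\zeta\mapsto\xi((I-\zeta B)^{-1}v)$ has radius of convergence $e^{\mu T}$. The function has a pole on that circle, so $e^{-\mu T}$ is the modulus of an eigenvalue of $B$. Hence $\mu\in\Lambda(p)$.
\end{proof}

\end{document}
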